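# The Exponent in the $\mathcal O(1/\epsilon^3)$ Bound for the Clique-wise Spectral Bundle Method Is Sharp

Claude

*Autonomous unpublished manuscript*

***Abstract*— With a fixed proximal parameter, the spectral bundle method for sparse semidefinite programs (SDPs) reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon^3)$ iterations. This bound comes from Kiwiel's analysis of proximal bundle methods. We prove that its exponent cannot be lowered. First, take any parameters with bundle size $r\ge2$ and penalty $\rho>5$, and any integer $q\ge3$. We construct a single strictly feasible SDP with cliques of size at most $8r$ on which the method, with a suitable initialization and tie-breaking rule, takes $\Theta(\epsilon^{-(3-4/q)})$ iterations as $\epsilon\to0$. The cause is a self-sustained oscillation between the aggregates of two cliques. Second, let the SDP depend on $\epsilon$ and contain one large clique. Then $\Omega(1/\epsilon^3)$ iterations are needed for every model built from the computed eigenvectors, even with unlimited memory. The second example also shows that Kiwiel's bound for the classical proximal bundle method is tight.**

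## I. Introduction

We consider semidefinite programs (SDPs) in the standard form

$$\min_X\ \langle C,X\rangle\quad\text{subject to}\quad\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\qquad X\in\mathbb S^n_+. \tag{1}$$

When the data have a chordal sparsity pattern, the conic constraint splits into one small constraint per maximal clique [1]. Mojtahedi, Liao, and Zheng [2] penalize these constraints and solve the resulting problem by a spectral bundle method in the tradition of Helmberg and Rendl [3]. Each clique keeps its own eigenvectors and its own aggregate of past information. They prove a bound of $\mathcal O(1/\epsilon^3)$ iterations under Slater's condition, and $\mathcal O(1/\epsilon)$ under strict complementarity.

The exponent 3 goes back to Kiwiel's analysis of the proximal bundle method [4]. It appears again in the refined analysis of Díaz and Grimmer [5] and in the guarantees for other spectral bundle methods [6], [7]. It is worse than the exponent 2 of the subgradient method, so one may suspect the analysis rather than the algorithm.

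The known improvements change either the algorithm or the problem class. The rate $\mathcal O(1/\epsilon^2)$ is obtained by tuning the proximal parameter [5] or by replacing the descent test [8]. Growth of order $q>2$ gives $\mathcal O(\epsilon^{-(3-4/q)})$ [5]. Faster rates hold under rank conditions [6], Hölder smoothness [9], or piecewise smoothness with quadratic growth [10]. In the other direction, the oracle lower bound of Nemirovski and Yudin [11] is only $\Omega(1/\epsilon^2)$, and it requires a dimension that grows as $\epsilon\to0$. To our knowledge, the gap between the exponents 2 and 3 has remained open.

We close this gap in two senses.

- Theorem 2 gives fixed SDPs with small cliques on which the algorithm of [2] takes $\Theta(\epsilon^{-(3-4/q)})$ iterations. Thus the exponent cannot be lowered even if the constant may depend arbitrarily on the instance. The SDP depends on the algorithm's parameters, which must satisfy $r\ge2$ and $\rho>5$. We choose the initialization and the tie-breaking rule.
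- Theorem 3 gives, for each small $\epsilon$, an SDP with one large clique that requires $\Omega(1/\epsilon^3)$ iterations. It applies to every model built from the computed eigenvectors, and to the classical proximal bundle method.

The first construction uses the feature that distinguishes [2], namely separate aggregates. Two cliques update their aggregates at very different speeds but share one descent test. The test repeatedly accepts points at which the slower clique has barely reacted. This sustains an oscillation, and every swing costs a long run of null steps.

Three ingredients are borrowed. The slow updates come from zigzagging of the kind known for the Frank–Wolfe method [12]. The slow growth comes from a chain of small matrix inequalities, in the spirit of [13]. The second construction starts from the maximum-of-coordinates function used in oracle lower bounds [11].

Section II recalls the algorithm. Section III constructs the fixed SDPs, and Section IV analyzes the algorithm and states both lower bounds. Section V concludes. The technical proofs are in the Appendix.

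## II. Preliminaries

### A. Chordal decomposition and exact penalization

Let the aggregate sparsity pattern of (1) be chordal, with maximal cliques $\mathcal C_1,\dots,\mathcal C_p$. We identify $X$ with its entries on this pattern and write $X_k$ for the principal submatrix indexed by $\mathcal C_k$. Let $\mathcal X_0$ be the affine set defined by the equality constraints. Problem (1) is equivalent to minimizing $\langle C,X\rangle$ over $\mathcal X_0$ subject to $X_k\succeq0$ for all $k$ [1]. Its penalized form is

$$\min_{X\in\mathcal X_0}\ G(X):=\langle C,X\rangle+\rho\sum_{k=1}^p\max\{0,\lambda_{\max}(-X_k)\}, \tag{2}$$

with optimal value $G^\star$. The standing hypotheses of [2] are the following.

**Assumption 1:** The $A_i$ are linearly independent. The decomposed SDP and its dual are strictly feasible and have compact solution sets. The penalty satisfies $\rho>2\mathcal D+1$, where $\mathcal D$ is the largest trace of an optimal multiplier of a constraint $X_k\succeq0$.

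### B. The spectral bundle algorithm

The parameters are $\alpha>0$, $\beta\in(0,1)$, $r_{\rm p}\ge0$ and $r_{\rm c}\ge1$, with $r=r_{\rm p}+r_{\rm c}\le\min_k|\mathcal C_k|$. Clique $k$ stores an aggregate $\bar W_k\succeq0$ of trace one and a matrix $P_k$ with $r$ orthonormal columns. These define the lower model

$$\hat G(X)=\langle C,X\rangle+\rho\sum_{k=1}^p\ \max_{\substack{\gamma_k\ge0,\ S_k\succeq0\\ \gamma_k+\operatorname{tr}S_k\le1}}\langle\gamma_k\bar W_k+P_kS_kP_k^{\mathsf T},-X_k\rangle .$$

The term of a clique of size $r$ is exact.

**Algorithm 1** ([2], with stopping tolerance zero). Choose a reference point $\Omega_0$ and initial aggregates. Let $P_k$ consist of $r$ top eigenvectors of $-(\Omega_0)_k$. For $t=0,1,\dots$, do the following.

1. Solve the master problem $\min_{X\in\mathcal X_0}\hat G(X)+\frac\alpha2\|X-\Omega_t\|_{\rm F}^2$. Let $X^+$ be its solution, called the *trial point*, and let $(\gamma_k,S_k)$ be the multipliers.
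2. Set $\Omega_{t+1}=X^+$ (*descent step*) if
$$G(X^+)-\hat G(X^+)\le(1-\beta)\big(G(\Omega_t)-\hat G(X^+)\big). \tag{3}$$
Otherwise set $\Omega_{t+1}=\Omega_t$ (*null step*).
3. For each clique, retain the directions of the $r_{\rm p}$ largest eigenvalues of $S_k$. Add the rest of $P_kS_kP_k^{\mathsf T}$ to $\gamma_k\bar W_k$ and normalize to obtain the new aggregate. Keep the old aggregate if this sum is zero. The new $P_k$ has $r$ orthonormal columns whose span contains the retained directions and $r_{\rm c}$ top eigenvectors of $-X_k^+$.

**Theorem 1** ([4], [5]; see [7, Lemma 2.2] and [2]): Suppose that $G$ is $M$-Lipschitz and that the reference points stay within distance $D$ of its minimizers. As $\epsilon\to0$, Algorithm 1 reaches $G(\Omega_t)-G^\star\le\epsilon$ within
$$\mathcal O\!\left(\frac{\alpha M^2D^4}{\beta(1-\beta)^2\epsilon^3}\right)$$
iterations.

## III. A Family of Sparse SDPs

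### A. Construction

Fix the parameters of Algorithm 1 with $r\ge2$ and $\rho>5$, and fix an integer $q\ge3$. For a small constant $\eta>0$, put

$$\kappa=\frac{1-\beta}{2\rho\beta},\qquad m_1=\eta^2,\qquad m_2=\eta,\qquad L=\frac{\kappa q}{2\eta^2\sqrt{3\alpha}} .$$

We describe $\mathcal X_0$ as an affine family of block-diagonal matrices. Its variables are $s_1,\dots,s_q\in\mathbb R$ and $x\in\mathbb R^2$, together with
$$f_k,\xi_k\in\mathbb R,\qquad T_k\in\mathbb S^{r_{\rm p}},\qquad U_k\in\mathbb R^{8r_{\rm c}\times r_{\rm p}},\qquad k=1,2.$$
If $r_{\rm p}=0$, all terms involving $T_k$ or $U_k$ are omitted. Set $s_0=1$, $\ell_1=x_1/20$ and $\ell_2=x_2-x_1$. For signs $\sigma,\pi\in\{\pm1\}$, define

$$\omega_k^\pi=Ls_{q-1}+\pi\eta\ell_k,\qquad B_k^{\sigma\pi}=\begin{bmatrix}f_k-\sigma m_k\xi_k&\omega_k^\pi\\ \omega_k^\pi&1\end{bmatrix}.$$

The diagonal blocks of $X$ are

$$H_i=\begin{bmatrix}s_{i-1}&s_i\\ s_i&s_{i+1}\end{bmatrix}\oplus I_{r-2}\quad(1\le i<q),\qquad
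K_k=\begin{bmatrix}\bigoplus_{\sigma,\pi}B_k^{\sigma\pi}\otimes I_{r_{\rm c}}&U_k\\ U_k^{\mathsf T}&T_k\end{bmatrix}\quad(k=1,2),$$

and auxiliary blocks $(1+\psi_j)I_r$, where the $\psi_j$ are linear forms chosen below. The cost is

$$\langle C,X\rangle=s_q+\sum_{k=1}^2\Big(f_k+\frac1{r_{\rm p}}\operatorname{tr}T_k\Big). \tag{4}$$

The auxiliary blocks only fix the metric and the sparsity pattern. In the contribution of $K_k$ to $\alpha\|\Delta X\|_{\rm F}^2$, summing over the signs cancels the products $\Delta f_k\Delta\xi_k$ and $\Delta s_{q-1}\Delta\ell_k$. What remains in $(\Delta\xi,\Delta x)$ is a quadratic form of size $\mathcal O(\eta^2)$. For small $\eta$ we can therefore choose four forms $\psi_j$ in $(\xi,x)$ such that

$$\alpha\|\Delta X\|_{\rm F}^2=\|\Delta\xi\|^2+\|\Delta x\|^2+3\alpha(\Delta s_1)^2+\text{(a positive diagonal form in the other variables)}. \tag{5}$$

We also take each entry of $T_k$ and $U_k$ as a further form $\psi_j$, which preserves (5). Every off-diagonal entry of a block is now constant or tied to other entries. Hence the blocks are exactly the maximal cliques of the aggregate pattern, and each has size at most $8r$. We describe $\mathcal X_0$ by linearly independent equations and call the resulting problem $\mathrm{SDP}_q$.

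### B. Properties

**Proposition 1:** $\mathrm{SDP}_q$ satisfies Assumption 1 with $\mathcal D\le2$. Its optimal value is zero, and all variables vanish at its unique solution.

The blocks play three roles. The $H_i$ enforce $s_q\ge s_1^q$, so the cost is flat in $s_1$. The variables $\xi_k$ make the two aggregates change slowly, at speeds set by $m_1$ and $m_2$. The $T_k$ carry large multipliers and therefore occupy the $r_{\rm p}$ retained directions.

We use the following *tie-breaking rule*. When $T_k=0$, $U_k=0$, and the smallest eigenvalue of $K_k$ is attained in a block $B_k^{\sigma\pi}\otimes I_{r_{\rm c}}$, the $r_{\rm c}$ new eigenvectors are taken from one such block.

## IV. Lower Bounds for the Spectral Bundle Method

### A. Cuts and rescaled coordinates

The reference points will satisfy $s_i=z^i$ for a small $z>0$. For such a point, put

$$\delta=\frac{qz^{q-1}}{\sqrt{3\alpha}},\qquad \omega=Lz^{q-1}=\frac{\kappa\delta}{2\eta^2},\qquad \tau_k=\frac{\kappa^2\delta^2}{\eta^2m_k^2}.$$

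Note that $\tau_2=\eta^2\tau_1$.

In the analysis of $\mathrm{SDP}_q$, constants in $\mathcal O(\cdot)$ depend on neither $\eta$ nor $z$, while those in $\mathcal O_\eta(\cdot)$ may depend on $\eta$. A term $o(1)$ tends to zero uniformly as $z\to0$ with $\eta$ fixed. We choose $\eta$ small first, and then the initial value of $z$.

We rescale the variables of any point by

$$(u,w)=\frac{x}{\eta\delta},\qquad c_1=\frac u{20},\qquad c_2=w-u,\qquad h_k=\frac{m_k\xi_k}{\kappa\delta^2},$$

and define

$$g=\tfrac12\sum_{k=1}^2\big(|h_k|+|c_k|\big),\qquad N(u,w)=\frac{|u|}{20}+|w-u| .$$

Testing $B_k^{\sigma\pi}\succeq0$ with the vector $(1,-\hat\omega)$ gives the inequality $f_k\ge\chi$, where

$$\chi=\sigma m_k\xi_k+2\hat\omega\,\omega_k^\pi-\hat\omega^2 . \tag{6}$$

We call $\chi$ the *cut* with parameters $(\sigma,\pi,\hat\omega)$. If $\bar W_k$ is built from such vectors, then $\langle\bar W_k,K_k\rangle\ge0$ reads $f_k\ge\bar\chi_k$, where $\bar\chi_k$ is a convex combination of cuts. Writing $\mathbb E$ for the average in this combination, let

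$$\bar\sigma_k=\mathbb E\sigma,\qquad\bar\pi_k=\mathbb E[\pi\hat\omega]/\omega,\qquad R_k^2=\mathbb E(\hat\omega-\omega)^2 .$$

A superscript $\Omega$ marks coordinates of the reference point. The *free point* is the result of a gradient step on $\bar\chi_1+\bar\chi_2$ in the variables $(\xi,x)$:

$$h_k^\circ=h_k^\Omega-\frac{m_k^2\bar\sigma_k}{\kappa\delta^2},\qquad (u^\circ,w^\circ)=(u^\Omega,w^\Omega)-\frac\kappa{\eta^2}\Big(\frac{\bar\pi_1}{20}-\bar\pi_2,\ \bar\pi_2\Big). \tag{7}$$

**Definition 1:** A state of the algorithm is *regular* if the following hold for $k=1,2$.

- (a) The reference point has $s_i=z^i$ for all $i$, $T_k=0$, $U_k=0$ and $|f_k-\omega^2|\le\eta\delta^2$.
- (b) The aggregate of $K_k$ is built from cuts, and $R_k\le2\eta\delta$.
- (c) $P_k$ spans the coordinates of $T_k$ and the space $(1,-\hat\omega_k)\otimes\mathbb R^{r_{\rm c}}$ of one *current cut* $\chi_k$. Its parameters $(\sigma_k,\pi_k,\hat\omega_k)$ satisfy $|\hat\omega_k-\omega|\le\eta\delta/2$.
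- (d) The coordinates $u,w,h_k$ of the reference point and of the free point are at most 100 in absolute value.

### B. One iteration and a run of null steps

**Lemma 1:** In a regular state, the trial point satisfies (a) with $z$ replaced by $z^+=z-(1+o(1))qz^{q-1}/(3\alpha)$. The update retains the coordinates of $T_k$ and replaces $\bar\chi_k$ by $(1-\theta_k)\bar\chi_k+\theta_k\chi_k$, where

$$\theta_k=\frac{\kappa\delta^2}{m_k^2}\nu_k,\qquad \nu_k=\max\{0,\sigma_kh_k^\circ+\pi_kc_k^\circ\}+\mathcal O(\eta).$$

With the reference point held fixed, the updated free point satisfies

$$\begin{aligned}\sigma_kh_k^+&=\min\{\sigma_kh_k^\circ,\,-\pi_kc_k^\circ\}+\mathcal O(\eta),\\ u^+&=u^\circ-\tau_1\big(\pi_1\nu_1/20+\mathcal O(\eta)\big),\\ w^+&=w^\circ-\tau_2\big(\pi_2\nu_2+\mathcal O(\eta)\big).\end{aligned} \tag{8}$$

The trial point has these coordinates up to $o(1)$. The signs of the next current cut are those of $h_k$ and $c_k$ at the trial point, and its third parameter is $\omega+\mathcal O(\eta^2\delta)$. The test (3) takes the form

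$$g^+\le\vartheta+\mathcal O(\eta),\qquad\vartheta:=\beta+(1-\beta)g^\Omega. \tag{9}$$

The aggregates survive a descent step, so they give the method inertia. By (7), if the reference point moves from $y$ to $y'$ in rescaled coordinates, the next free point is $2y'-y+o(1)$. The change of scale contributes only a factor $1+o(1)$.

**Lemma 2:** Consider a regular state just after a descent step or at initialization, with $|u^\circ|,|w^\circ|\le45$ and $|h_k^\circ|\le10$. Number the trial points $j=0,1,\dots$ up to the next descent step. The state remains regular during the null steps, consecutive points $(u_j,w_j)$ differ by $o(1)$, and

$$u_j=e^{-j\tau_1/200}u^\circ+\mathcal O(\eta),\qquad w_j=e^{-2j\tau_2}w^\circ+\mathcal O(\eta). \tag{10}$$

With $\pi_k$ the sign of $c_k$ at the reference point,

$$g_0\ge\sum_k\max\{0,\pi_kc_k^\circ\}-\mathcal O(\eta),\qquad g_j=N(u_j,w_j)+\mathcal O(\eta)\quad(j\ge1). \tag{11}$$

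A descent step occurs within $\mathcal O(1/\tau_2)$ iterations. If it occurs at $j\ge2$, then $g_j=\vartheta+\mathcal O(\eta)$.

Since $\tau_2=\eta^2\tau_1$, the points (10) follow an L-shaped path to within $\mathcal O(\eta)$. Its *first leg* runs from $(u^\circ,w^\circ)$ to $(0,w^\circ)$. Its *second leg* runs from there to the origin. The null steps end when this path meets the thin parallelogram $\{N\le\vartheta\}$.

### C. A persistent oscillation

A descent step on the first leg leaves the velocity of $w$ almost unchanged, so $w$ can travel far along the parallelogram. Eventually the first leg misses the parallelogram, and the second leg pulls $w$ back by almost the whole distance traveled. Inertia turns this displacement into the next velocity. We now show that the resulting motion never dies out.

**Definition 2:** A regular state just after a descent step or at initialization is a *turning state* if $R_k\le\eta\delta$, $|h_k^\circ|\le10$ and, after replacing $(u,w)$ by $(-u,-w)$ if necessary,

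$$|g^\Omega-1|\le\sqrt\eta,\qquad (u^\Omega,w^\Omega)=(0,-g^\Omega)+\mathcal O(\eta),$$
$$7\le w^\circ\le18.5,\qquad 1.5\le u^\circ-w^\circ\le3.5 .$$

The constant in $\mathcal O(\eta)$ is the one that Lemma 2 gives for a descent step on the second leg.

**Proposition 2:** Let $\eta$, and then $z$, be sufficiently small. Algorithm 1 can be initialized in a turning state. From any turning state it reaches another one after two or three descent steps and $\Theta(1/\tau_2)$ iterations, and all intermediate states are regular.

### D. Main results

**Theorem 2:** Fix $\alpha>0$, $\beta\in(0,1)$, $\rho>5$, $r_{\rm p}\ge0$ and $r_{\rm c}\ge1$ with $r\ge2$. For every integer $q\ge3$, there is an SDP that satisfies Assumption 1, has cliques of size at most $8r$, and admits an initialization and a tie-breaking rule for which Algorithm 1 satisfies

$$G(\Omega_t)-G^\star=\Theta\big(t^{-q/(3q-4)}\big)\qquad\text{as }t\to\infty .$$

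Reaching accuracy $\epsilon$ therefore takes $\Theta(\epsilon^{-(3-4/q)})$ iterations.

*Proof:* Take $\mathrm{SDP}_q$ and the run from Proposition 2. From here on $\eta$ is fixed, and constants may depend on it. Let $z_n$ be the value of $z$ at the $n$th turning state. By Lemma 1, $z_n-z_{n+1}=\Theta(z_n^{q-1})$. Hence $z_n\to0$ and

$$z_{n+1}^{-(3q-4)}-z_n^{-(3q-4)}=\Theta\big(z_n^{-2(q-1)}\big).$$

By Proposition 2, the right-hand side is also the order of the number of iterations between the two states. Summing gives $z=\Theta(t^{-1/(3q-4)})$ at iteration $t$. In a regular state, $G(\Omega_t)=z^q+\mathcal O_\eta(\delta^2)=(1+o(1))z^q$, since $2(q-1)>q$. Finally, $G^\star=0$. ∎

Letting $q$ grow shows that no exponent below 3 is valid in [2, Theorem 2] for these parameters. The exponent $3-4/q$ is the one in the upper bound of [5] for growth of order $q$.

The next result attains the exponent 3 exactly and places no restriction on memory. In exchange, the instance depends on $\epsilon$.

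**Theorem 3:** Fix $\alpha,\rho,D>0$, $\beta\in(0,1)$, $r_{\rm p}\ge0$ and $r_{\rm c}\ge1$. For every sufficiently small $\epsilon$, there are an SDP with two cliques and a point $\Omega_0$ with the following properties. The function $G$ is $2\rho$-Lipschitz, and a common solution of (1) and (2) lies within distance $D$ of $\Omega_0$. If the range of each initial aggregate lies in that of the initial $P_k$, then $G(\Omega_t)-G^\star>\epsilon$ whenever

$$r_{\rm p}+r_{\rm c}t<\frac{\beta}{4096(1-\beta)}\cdot\frac{\alpha\rho^2D^4}{\epsilon^3}. \tag{12}$$

This holds for every tie-breaking rule, and it remains true if the model keeps all past eigenvectors. With $(r_{\rm p},r_{\rm c})=(0,1)$ in (12), it also holds for the classical proximal bundle method applied to $G$, with any selection or aggregation of the computed cuts.

Thus the dependence of Theorem 1 on $\alpha$, $M$, $D$ and $\epsilon$ is tight.

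## V. Conclusions

The exponent 3 is a property of the algorithm and not of its analysis. It is attained when the dimension may grow with $1/\epsilon$. For the clique-wise method with $r\ge2$, it is approached on fixed SDPs with small cliques.

Both results concern the worst case. Theorem 2 uses a chosen initialization and two separate aggregates. We do not know whether exponents close to 3 occur on a fixed SDP when the method keeps a single aggregate, or when $r=1$.

## Appendix

### A. Proof of Proposition 1

A strictly feasible point is obtained with $s_i=2^{i^2}$, $T_k=I$, $f_k$ large, and all other variables zero.

Every term of (4) is nonnegative on the feasible set, and setting all variables to zero is feasible. Suppose that the cost is zero. Then $s_q=0$ forces $s_{q-1}=\dots=s_1=0$. Next, $f_k=0$ forces $\xi_k=\ell_k=0$, and $T_k=0$ forces $U_k=0$. So the solution is unique. By conic duality, a nonempty bounded primal solution set implies strict dual feasibility, and strict primal feasibility implies a compact dual solution set.

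It remains to bound the optimal multipliers. By complementarity, they vanish on the auxiliary blocks, on the identity padding, and on the second coordinate of each $B_k^{\sigma\pi}$. Stationarity in $f_k$ and $T_k$ then shows that the multiplier of $K_k$ has trace at most 2.

Let $Y^i\in\mathbb S^2_+$ be the multiplier of $H_i$, and put $Y^0=Y^q=0$. Complementarity gives $Y^1_{11}=0$. Stationarity in $s$ gives

$$Y^{i-1}_{22}+2Y^i_{12}+Y^{i+1}_{11}=0\quad(1\le i<q),\qquad Y^{q-1}_{22}=1 .$$

If $Y^i_{11}=0$, then $Y^i_{12}=0$, and hence $Y^{i-1}_{22}=Y^{i+1}_{11}=0$. By induction, $Y^{q-1}_{22}$ is the only nonzero entry. Thus $\mathcal D\le2$ and $\rho>2\mathcal D+1$. ∎

### B. Proof of Lemma 1

By (7) and regularity, $\bar\sigma_k=\mathcal O(\delta^2/m_k^2)=o(1)$ and $\bar\pi_k=\mathcal O(\eta^2)$. Also $|\mathbb E\pi-\bar\pi_k|\le R_k/\omega=\mathcal O(\eta^3)$.

A cut (6) equals $\sigma m_k\xi_k+(\omega_k^\pi)^2-(\omega_k^\pi-\hat\omega)^2$. Consider a point with $s_{q-1}=(1+o(1))z^{q-1}$, with $u,w=\mathcal O(1)$, and with $h_k=\mathcal O_\eta(1)$. Expanding the squares there gives

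$$\begin{aligned}\sigma m_k\xi_k+(\omega_k^\pi)^2&=\omega^2+\kappa\delta^2(\sigma h_k+\pi c_k)+\mathcal O(\eta^2\delta^2),\\ \chi_k&=\omega^2+\kappa\delta^2(\sigma_kh_k+\pi_kc_k)+\mathcal O(\eta^2\delta^2),\\ \bar\chi_k&=\omega^2+\mathcal O(\eta^2\delta^2).\end{aligned} \tag{13}$$

*Step 1: a constrained problem.* Let $X^+$ minimize $\langle C,X\rangle+\frac\alpha2\|X-\Omega\|_{\rm F}^2$ over $\mathcal X_0$ subject to

$$H_i\succeq0,\qquad T_k\succeq0,\qquad f_k\ge\bar\chi_k,\qquad f_k\ge\chi_k . \tag{14}$$

Step 4 shows that $X^+$ is the trial point. By (5), it has $T_k=0$ and $U_k=0$, and the multiplier of $T_k\succeq0$ is $I/r_{\rm p}$.

By (13), raising the $f_k$ in $\Omega$ by $\mathcal O(\delta^2)$ gives a feasible point of objective value $\langle C,\Omega\rangle+\mathcal O(\delta^2)$. On the other hand, the constraints $H_i\succeq0$ imply
$$s_q\ge s_1^q\ge z^q+qz^{q-1}(s_1-z).$$
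Moreover, $\bar\chi_k$ has gradient $\mathcal O_\eta(\delta)$ and value $f_k^\Omega+\mathcal O(\delta^2)$ at $\Omega$. Every feasible point therefore satisfies

$$\langle C,X-\Omega\rangle\ge-\mathcal O(\delta^2)-\mathcal O_\eta(\delta)\|X-\Omega\|_{\rm F}.$$

It follows that $\|X^+-\Omega\|_{\rm F}=\mathcal O_\eta(\delta)$.

The constraints (14) are strictly feasible, so multipliers exist. Write those of the last two constraints as $\lambda_k(1-\theta_k)$ and $\lambda_k\theta_k$, with $\theta_k\in[0,1]$. Stationarity in $f_k$ gives $\lambda_k=1+o(1)$.

*Step 2: the chain.* Let $F$ be the gradient in $s$, at $X^+$, of the Lagrangian without the terms for $H_i\succeq0$. Put $z^+=s_1^+=(1+o(1))z$. Then

$$F_1=3\alpha(z^+-z),\qquad F_i=\mathcal O_\eta(\delta)\quad(1<i<q),\qquad F_q=1+o(1),$$

and $s^+$ minimizes $\langle F,s\rangle$ subject to $H_i\succeq0$. For $1\le i<q$, define

$$\mu_i=\sum_{j=i+1}^q(j-i)(z^+)^{j-i-1}F_j=(1+o(1))(q-i)z^{q-i-1}>0 .$$

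The second equality uses $\delta=o(z^{q-2})$. Comparing coefficients shows that, up to terms in $s_0$ and $s_1$,

$$\langle F,s\rangle=\sum_{i=1}^{q-1}\mu_i\big(s_{i+1}-2z^+s_i+(z^+)^2s_{i-1}\big).$$

Each bracket is nonnegative when $H_i\succeq0$. Given $s_1=z^+$, all brackets vanish exactly when $s_i=(z^+)^i$ for every $i$. Hence $s_i^+=(z^+)^i$.

Stationarity along this curve reads $\sum_i i(z^+)^{i-1}F_i=0$. It gives

$$3\alpha(z-z^+)=(1+o(1))qz^{q-1},\qquad z^q-(z^+)^q=(1+o(1))\delta^2. \tag{15}$$

It also shows that $\mu_i(z^+,-1)^{\mathsf T}(z^+,-1)$ is a multiplier for $H_i$. Its trace is at most $1+o(1)$.

*Step 3: the weight of the current cut.* Stationarity in $\xi_k$ gives

$$\xi_k^+=\xi_k^\Omega-\lambda_km_k\big(\bar\sigma_k+\theta_k(\sigma_k-\bar\sigma_k)\big).$$

Both $\omega_k^\pi$ and the root mean square of $\hat\omega$ are $\mathcal O_\eta(\delta)$, so

$$(\chi_k-\bar\chi_k)(X^+)=-\lambda_k\theta_km_k^2(\sigma_k-\bar\sigma_k)^2+\mathcal O_\eta(\delta^2).$$

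If $\theta_k>0$, the left-hand side is nonnegative. Thus $\theta_k=\mathcal O_\eta(\delta^2)$, that is, $\nu_k=\mathcal O_\eta(1)$. In particular, $f_k^+=\bar\chi_k(X^+)$.

Replacing $\bar\chi_k$ by $(1-\theta_k)\bar\chi_k+\theta_k\chi_k$ changes $\bar\sigma_k$ by $\theta_k(\sigma_k+o(1))$. It changes $\bar\pi_k$ by $\theta_k(\pi_k+\mathcal O(\eta^2))$. By (7),

$$h_k^+=h_k^\circ-\sigma_k\nu_k+o(1),\qquad c_k^+=c_k^\circ+o(1).$$

Stationarity in $(\xi,x)$, together with $\lambda_k=1+o(1)$, shows that $X^+$ has these coordinates up to $o(1)$.

We may now apply (13) at $X^+$. It gives $f_k^+=\omega^2+\mathcal O(\eta^2\delta^2)$, which completes the proof of (a) for the trial point. The constraint $f_k^+\ge\chi_k(X^+)$ becomes

$$\sigma_kh_k^\circ-\nu_k+\pi_kc_k^\circ\le\mathcal O(\eta),$$

with equality up to $\mathcal O(\eta)$ if $\nu_k>0$. This proves the formula for $\nu_k$ and the first line of (8). In particular, $\nu_k=\mathcal O(1)$. The other two lines follow from (7), since $\kappa\theta_k/\eta^2=\tau_k\nu_k$ and $\tau_2=\eta^2\tau_1$.

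*Step 4: the master problem and the update.* The auxiliary blocks are positive definite at $X^+$. Together with (14) and $U_k=0$, this shows that every penalty term of $\hat G$ vanishes there. The multipliers found above have trace at most $2+o(1)<\rho$ in each clique. After division by $\rho$, they belong to the sets defining $\hat G$; for $H_i$ this uses the fact that its size is $r$. Hence $X^+$ solves the master problem, and $\hat G(X^+)=\langle C,X^+\rangle$.

Now take any multiplier of the master problem. Stationarity in $U_k$ makes $S_k$ block diagonal. Stationarity in $T_k$ makes the corresponding block equal to $I/(\rho r_{\rm p})$. Stationarity in $f_k$ and $\xi_k$ determines the weights of $\bar\chi_k$ and $\chi_k$, so the other block has trace $o(1)$. The algorithm therefore retains exactly the coordinates of $T_k$, and it updates $\bar\chi_k$ as stated.

*Step 5: the next cut and the descent test.* Consider a matrix $\left[\begin{smallmatrix}a&b\\ b&1\end{smallmatrix}\right]$ with $a,b=o(1)$. Its smaller eigenvalue $\lambda$ satisfies $a-b^2=\lambda(1+a-\lambda)$ and has eigenvector $(1,-b/(1-\lambda))$. This eigenvalue decreases when $a$ decreases or $|b|$ increases.

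Among the $B_k^{\sigma\pi}$, the smallest eigenvalue is therefore attained when $\sigma$ and $\pi$ are the signs of $\xi_k^+$ and $\ell_k^+$. It is nonpositive, because

$$f_k^+=\bar\chi_k(X^+)\le\max_{\sigma,\pi}\big(\sigma m_k\xi_k^++(\omega_k^\pi)^2\big).$$

So it is the smallest eigenvalue of $K_k$. The tie-breaking rule yields a cut with these signs and with $\hat\omega=\omega+\mathcal O(\eta^2\delta)$.

By (13), the penalty term of $G$ equals $2\rho\kappa\delta^2(g+\mathcal O(\eta))$, both at $X^+$ and at $\Omega$. By (15) and (a), $\langle C,\Omega-X^+\rangle=(1+\mathcal O(\eta))\delta^2$. Thus (3) reads

$$2\rho\kappa g^+\le(1-\beta)(1+2\rho\kappa g^\Omega)+\mathcal O(\eta).$$

Since $2\rho\kappa=(1-\beta)/\beta$, this is (9). ∎

### C. Proof of Lemma 2

We apply Lemma 1 for as long as the state is regular, and then check that regularity persists.

For $j=0$, (8) gives $(u_0,w_0)=(u^\circ,w^\circ)+o(1)$ and

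$$\max\{0,\pi_kc_k^\circ\}-\mathcal O(\eta)\le|h_k|\le\max\{|h_k^\circ|,|c_k^\circ|\}+\mathcal O(\eta).$$

This proves the first part of (11).

For $j\ge1$, the signs of the current cut come from the previous trial point, which agrees with the free point up to $o(1)$. Hence $\nu_k=|h_k^\circ|+|c_k^\circ|+\mathcal O(\eta)$, and the new point satisfies $|h_k|=|c_k|+\mathcal O(\eta)$. This proves the second part of (11).

For $j\ge2$, it follows that $\pi_k\nu_k=2c_k^\circ+\mathcal O(\eta)$. The free points therefore obey

$$u^+=\Big(1-\frac{\tau_1}{200}\Big)u+\mathcal O(\eta\tau_1),\qquad w^+=(1-2\tau_2)w+2\tau_2u+\mathcal O(\eta\tau_2).$$

Summing the first recursion gives the formula for $u_j$ in (10). In the second, the total contribution of $u$ is $\mathcal O(\tau_2/\tau_1+\eta)=\mathcal O(\eta)$. This gives the formula for $w_j$.

These estimates keep $|u|,|w|\le46$ and $|h_k|\le93$, so (d) persists. New cuts have $|\hat\omega-\omega|\le\eta\delta/2$, so (b) and (c) persist as well.

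After $\mathcal O(1/\tau_2)$ iterations, (10) gives $N\le\beta/2$. Since $\vartheta\ge\beta$, a descent step must have occurred by then. If it occurs at $j\ge2$, then trial $j-1$ failed (9), trial $j$ passed it, and $g_j=g_{j-1}+\mathcal O(\eta)$. Hence $g_j=\vartheta+\mathcal O(\eta)$. ∎

### D. Proof of Proposition 2

*Initialization.* Take $s_i=z^i$, $T_k=0$, $U_k=0$, and

$$(u,w)=(0,-1),\qquad h_1=0,\qquad h_2=1,\qquad f_k=\omega^2+\eta^2\ell_k^2 .$$

Then $g^\Omega=1$. All four blocks $B_1^{\sigma\pi}$ are singular and positive semidefinite, and exactly one block $B_2^{\sigma\pi}$ has a negative eigenvalue. So the top $r$ eigenvectors can be chosen as in (c).

Let $\bar\chi_k$ be a combination of the four cuts with $\hat\omega=\omega$. Choose $\bar\sigma_k=0$, and choose $\bar\pi_k=\mathcal O(\eta^2)$ so that (7) gives $(u^\circ,w^\circ)=(12,10)$. This is a turning state.

*Notation.* Now start from any turning state, oriented as in Definition 2. Denote its reference point by $y_0$ in the coordinates $(u,w)$, and the following reference points by $y_1,y_2,\dots$. Put $d=g^\Omega-1$ and $v=w^\circ\in[7,18.5]$. The symbols $\approx$ and $\gtrsim$ allow an error of $\mathcal O(\sqrt\eta)$.

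We use the linear function

$$\phi(u,w)=\frac u{20}+u-w .$$

It satisfies $\phi\le N$, with equality when $u\ge\max\{w,0\}$. Moreover,

$$\phi\approx1\quad\Longrightarrow\quad u-w\approx\frac{20-w}{21}. \tag{16}$$

For fixed $w>0$, the function $u\mapsto N(u,w)$ on $[0,\infty)$ has its minimum $w/20$ at $u=w$. Its slopes on the two sides are $-19/20$ and $21/20$.

*First descent step.* At $y_0$ the sign of $c_2$ is negative, and $c_2^\circ\le-1.5$. By (11), trials 0 and 1 are rejected. The first leg contains $(v,v)$, where $N\le0.925$. So the descent step occurs before this point is reached, and Lemma 2 gives

$$w(y_1)\approx v,\qquad g(y_1)=1+(1-\beta)d+\mathcal O(\eta),\qquad \phi(y_1)=g(y_1)+\mathcal O(\eta).$$

By (16), $c_1>0$ and $c_2<0$ at $y_1$.

*Second descent step.* The free point is $2y_1-y_0+o(1)$. Since $\phi(y_0)=1+d+\mathcal O(\eta)$, it satisfies

$$w^\circ\approx2v+1,\qquad\phi(u^\circ,w^\circ)=1+(1-2\beta)d+\mathcal O(\eta).$$

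The threshold is $\vartheta=1+(1-\beta)^2d+\mathcal O(\eta)$. If $w^\circ\le19.5$, then (16) shows that the first leg contains $(w^\circ,w^\circ)$, where $N\le0.975$. Hence the step can occur on the second leg only if $v\gtrsim9.25$.

Suppose that it occurs on the first leg. We claim that

$$|g(y_2)-1|\le|d|+\mathcal O(\eta),\qquad\phi(y_2)\approx1,\qquad20\gtrsim w(y_2)\approx2v+1. \tag{17}$$

If the accepted trial has $j\le1$, then $y_2$ is the free point up to $o(1)$. By (9) and (11),

$$\max\{\phi(y_2),\,u(y_2)/20\}-\mathcal O(\eta)\le g(y_2)\le\vartheta+\mathcal O(\eta).$$

Together with (16), this gives (17).

If $j\ge2$, then $g(y_2)$ and $N(y_2)$ both equal $\vartheta+\mathcal O(\eta)$. It follows that $20\gtrsim w^\circ$, and then $u^\circ\gtrsim w^\circ$ by (16). Once $u<w$, the value of $N$ increases along the first leg. The first accepted trial must therefore have $u\ge\min\{u^\circ,w^\circ\}-\mathcal O(\eta)$. Thus $u(y_2)\gtrsim w(y_2)$, so $\phi(y_2)\approx N(y_2)\approx1$. This proves (17).

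*Third descent step, when the second was on the first leg.* The free point $2y_2-y_1+o(1)$ has $\phi\approx1$ and $w^\circ\approx3v+2\ge23$. By (16), $u^\circ>22$, so (11) rejects trial 0. On the whole first leg, $N\ge w^\circ/20>1.1$. Hence this step occurs on the second leg.

*The next turning state.* In both cases, a descent step on the second leg starts from a reference point $y\in\{y_1,y_2\}$ with

$$|g(y)-1|\le|d|+\mathcal O(\eta),\qquad\phi(y)\approx1,\qquad20\gtrsim w(y)\gtrsim9.25 .$$

By Lemma 2, it ends at $y'=(0,g')+\mathcal O(\eta)$, where $g'=g(y')$ satisfies

$$|g'-1|\le(1-\beta)\sqrt\eta+\mathcal O(\eta)\le\sqrt\eta .$$

The next free point is $2y'-y+o(1)$. After reversing signs, (16) shows that it satisfies

$$w^\circ\approx w(y)-2,\qquad u^\circ-w^\circ\approx2+\frac{20-w(y)}{21}.$$

Up to $\mathcal O(\sqrt\eta)$, these values lie in $[7.25,18]$ and $[2,2.52]$. They are strictly inside the ranges of Definition 2.

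Lemma 2 was applicable at each step. All the free points above have $|u^\circ|,|w^\circ|\le45$. All reference points have $|h_k|\le2g\le3$, which gives $|h_k^\circ|\le10$.

*Duration.* During the last run of null steps, $w$ falls from at least 19 to about 1. By (10), this takes at least $1/\tau_2$ iterations. Lemma 2 gives the matching upper bound.

*The bound on $R_k$.* During the same run, $w$ and $u+w$ each decrease by at least 17. By (7), both $\bar\pi_2$ and $\bar\pi_1$ change by at least $17\eta^2/\kappa$. One iteration changes $\bar\pi_k$ by at most $2\theta_k$. Hence the aggregate from the previous turning state has weight at most $\zeta=e^{-8\eta^2/\kappa}<1$ in the new aggregate.

Over at most three descent steps, $\omega$ and $\delta$ change by $o(\delta)$. All new cuts have $|\hat\omega-\omega|\le\eta\delta/2+o(\delta)$. Thus $R_k\le2\eta\delta$ throughout, which gives regularity after each descent step. At the end,

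$$R_k^2\le(1+o(1))\Big(\zeta+\frac{1-\zeta}4\Big)\eta^2\delta^2\le\eta^2\delta^2 .$$

The new state is a turning state. Since $z$ only decreases, the same smallness conditions apply to it. ∎

### E. Proof of Theorem 3

Put

$$a=\frac{4\epsilon}D,\quad\bar\beta=\frac{1-\beta}\beta,\quad b=\frac{4\bar\beta a^2}{\alpha\rho},\quad J=\Big\lceil\frac{\alpha D}{4a}\Big\rceil,\quad n_0=\frac{J\rho^2}{16\bar\beta a^2}.$$

The number $n_0$ is at least the right-hand side of (12).

Let $x\in\mathbb R^{\lceil n_0\rceil+r}$ and $z\in\mathbb R$. Take the two cliques $-\operatorname{Diag}(x)$ and $(z/\sqrt r)I_r$, with the off-diagonal entries fixed by equality constraints, and take the cost $az$. The Frobenius norm is the Euclidean norm of $(x,z)$, and

$$G(x,z)=az+\rho\max\{0,\max_ix_i\}+\frac\rho{\sqrt r}\max\{0,-z\}.$$

For small $\epsilon$, the function $G$ is $2\rho$-Lipschitz, and the origin solves both (1) and (2), with $G^\star=0$.

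Start from $z=D/2$ and a vector $x^0$ with distinct entries in $[b,b+\nu]$. Here $0<\nu\le b$ is chosen so that $\rho\nu(1+1/\beta)\le\bar\beta a^2/\alpha$. Since $\|x^0\|=\mathcal O(\sqrt\epsilon)$, the initial point lies within distance $D$ of the origin.

Each of the first $J$ descent steps decreases $z$ by exactly $a/\alpha$. Before the $J$th one, $z>D/4$ and hence $G>\epsilon$. It suffices to show that $J$ descent steps cannot occur while $r_{\rm p}+r_{\rm c}t<n_0$.

Call a coordinate of $x$ *revealed* if some computed eigenvector is nonzero there. Unrevealed coordinates keep their initial values, which are distinct. So each eigenspace contains at most one unrevealed coordinate, and the first $t$ master problems involve at most $r_{\rm p}+r_{\rm c}t<n_0$ revealed coordinates. In particular, some coordinate remains unrevealed.

At a descent step from $x$ to $x^+$, optimality in the master problem gives

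$$x^+=x-\frac\rho\alpha\lambda,\qquad\hat G(x^+,z^+)=az^++\rho\langle\lambda,x^+\rangle .$$

Here $\lambda\ge0$ is the diagonal of the model's multiplier. It satisfies $\|\lambda\|_1\le1$ and is supported on revealed coordinates.

Put $d=x^0-x\ge0$ and $d^+=x^0-x^+$. Both $\max_ix_i$ and $\max_ix_i^+$ lie in $[b,b+\nu]$. The actual decrease is therefore at most $a^2/\alpha+\rho\nu$, while the predicted decrease is at least

$$\frac{a^2}\alpha+\rho\big(b(1-\|\lambda\|_1)+\langle\lambda,d^+\rangle-\nu\big).$$

The descent test and the choice of $\nu$ give

$$b(1-\|\lambda\|_1)+\langle\lambda,d^+\rangle\le\frac{2\bar\beta a^2}{\alpha\rho}=\frac b2 .$$

Both terms on the left are nonnegative. Consequently, every descent step satisfies

$$\|d^+\|_1-\|d\|_1\ge\frac\rho{2\alpha},\qquad\|d^+\|^2-\|d\|^2\le\frac{2\rho}\alpha\langle\lambda,d^+\rangle\le\frac{4\bar\beta a^2}{\alpha^2}.$$

After $J$ descent steps, the Cauchy–Schwarz inequality would give

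$$|\operatorname{supp}d|\ge\frac{\|d\|_1^2}{\|d\|^2}\ge\frac{J\rho^2}{16\bar\beta a^2}=n_0 .$$

This is impossible, because $d$ is supported on revealed coordinates.

The argument used only that the model is a maximum of valid cuts supported on revealed coordinates. It therefore covers models that keep all past eigenvectors. It also covers the classical proximal bundle method, where each subgradient reveals at most one new coordinate. ∎
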